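\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nul}{\operatorname{\mathbf{null}}}
\newcommand{\tr}{\operatorname{tr}}

\title{Bipartite Consensus via Balancing Set without a Definite Spanning Tree:\\
The Optimal Rotation-Invariant Convex Cut Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a signed matrix-weighted network with a positive-negative spanning tree, bipartite consensus is known to be equivalent to the uniqueness of the non-trivial balancing set. Without the tree the equivalence can fail. We replace the tree by a condition on cuts that requires no definite edge. For undirected networks of agents in $\R^d$, $d\ge2$, the equivalence holds whenever there is a connected, structurally balanced spanning subgraph in which the sum $M$ of the absolute weights across every cut satisfies $\lambda_{\min}(M)\ge\tr(M)/(d+1)$. The weights may first be replaced by positive semi-definite matrices with the same or larger null spaces, and the spanning-tree theorem is the case in which every $M$ is a multiple of the identity. We then show that this inequality defines the largest rotation-invariant convex cone of cut sums that guarantees the equivalence for all network sizes. Any such cone not contained in it has counterexamples whose weights all have any prescribed rank between $1$ and $d-1$. In particular, the exact threshold for the condition number of the cut sums is $d/(d-1)$.
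\end{abstract}

\section{Introduction}

For scalar weights, the outcome of the linear consensus protocol can be read from the graph. A connected network with positive weights reaches agreement \cite{OM}, and a connected signed network splits into two camps with opposite states exactly when it is structurally balanced \cite{Alt}.

Matrix weights arise when agents with vector states exchange only some components of those states, as in bearing-based formation control \cite{ZZ}. A singular weight leaves part of the difference between two neighbors uncontrolled, so connectivity and balance no longer decide the outcome. The first graph conditions avoided this difficulty by assuming a spanning tree of definite edges, both for unsigned networks \cite{Trinh} and for signed ones \cite{Pan}. An algebraic criterion in terms of the Laplacian null space was given in \cite{Su}.

Wang, Pan, Shao, Li and Xi \cite{WPSLX} introduced the non-trivial balancing set (NBS) and proved that its uniqueness is necessary for bipartite consensus. Their Theorem~3 states that, given a positive-negative spanning tree, uniqueness is also sufficient, and that the absence of an NBS gives trivial consensus. Later work has weakened the tree hypothesis by following paths. Wang, Shao, Tan and Li \cite{WSTL} treat subgraphs spanned by definite trees and joined by internally disjoint semi-definite paths. For unsigned networks, Pan, Chen, Gong and Shao \cite{PCGS} repeatedly shrink the edge null spaces by comparing paths, and then look for a spanning tree in the limiting network. Cuts are the other natural tool, since any two balancing sets differ by a cut. Here the closest result we know is negative. Hansen \cite{Han} showed that lower bounds on the sums of weights across cuts do not, in general, give a spectral gap.

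In this paper we show that these sums do suffice once their eigenvalues are close enough to each other, and we determine how close. The answer is the cone
\begin{equation}\label{eq:K}
\K_d=\Big\{M\in\R^{d\times d}:\ M\succeq0,\ \ \lambda_{\min}(M)\ge\frac{\tr M}{d+1}\Big\}.
\end{equation}
Theorem~\ref{thm:main} proves both conclusions of \cite[Theorem~3]{WPSLX} for every network with a connected, structurally balanced spanning subgraph whose cut sums lie in $\K_d$. The theorem of \cite{WPSLX} corresponds to the ray $\{tI:t>0\}$, which is the smallest non-zero rotation-invariant convex cone of positive semi-definite matrices. Theorem~\ref{thm:opt} proves that $\K_d$ is the largest such cone that works for all network sizes. The results concern the given weights and need no genericity. They cover networks of rank-one weights on which the path reduction of \cite{PCGS} changes nothing.

Notation is fixed in \S2, and the problem is stated in \S3. In \S4 we define the backbone, which takes the place of the spanning tree. The theorems are in \S5, a worked example is in \S6, and \S7 concludes. The construction behind the optimality result is in the Appendix.

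\section{Preliminaries}

\subsection{Notation}

Throughout, $d\ge2$ and $I$ is the $d\times d$ identity. We write $\|\cdot\|$ for the Euclidean norm, $\Sph$ for the unit sphere of $\R^d$, and $\hat v=v/\|v\|$ for $v\ne0$. Eigenvalues are numbered in increasing order. For a non-zero semi-definite matrix $A$, its sign $\sigma\in\{\pm1\}$ is defined by $|A|:=\sigma A\succeq0$. The term semi-definite includes definite. A \emph{convex cone} is a set closed under addition and under multiplication by positive numbers. A cone of symmetric matrices is \emph{rotation-invariant} if it is preserved by $M\mapsto OMO^T$ for every orthogonal $O$. Since $\lambda_{\min}$ is concave, $\K_d$ is a rotation-invariant convex cone.

\subsection{Graph Theory}

A matrix-weighted network $\G$ is a finite, connected, simple, undirected graph $(\V,\E)$ with $\V=\{1,\dots,n\}$, $n\ge2$. Each edge $e=ij$ carries a non-zero symmetric semi-definite weight $A_e\in\R^{d\times d}$ of sign $\sigma_e$. A \emph{positive-negative spanning tree} is a spanning tree whose weights are all definite. For $S\subset\V$, let $\partial S$ be the set of edges with exactly one end in $S$. It is called a \emph{cut} if $\emptyset\ne S\ne\V$.

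A \emph{gauge} is a vector $s\in\{\pm1\}^n$. The pair $\pm s$ describes a bipartition of $\V$, one part of which may be empty. A subgraph is \emph{structurally balanced} if some gauge satisfies $\sigma_{ij}=s_is_j$ on all its edges.

\begin{defn}[\cite{WPSLX}]
The \emph{balancing set} of a gauge $s$ and its null space are
\[
\E^b(s)=\{ij\in\E:\sigma_{ij}\ne s_is_j\},\qquad N(s)=\bigcap_{e\in\E^b(s)}\nul(A_e),
\]
with $N(s)=\R^d$ if $\E^b(s)=\emptyset$. The balancing set is \emph{non-trivial} (an NBS) if $N(s)\ne\{0\}$. The network has a \emph{unique} NBS if this occurs for exactly one pair $\pm s$.
\end{defn}

\section{Problem Formulation and Motivation}

The states $x_i\in\R^d$ evolve by
\begin{equation}\label{eq:protocol}
\dot x_i=-\sum_{j:\,ij\in\E}|A_{ij}|\,(x_i-\sigma_{ij}x_j),\qquad i\in\V .
\end{equation}
In stacked form $\dot x=-Lx$, where $L$ is symmetric and
\[
x^TLx=\sum_{ij\in\E}(x_i-\sigma_{ij}x_j)^T|A_{ij}|(x_i-\sigma_{ij}x_j).
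\]
Hence $x(t)$ converges to the orthogonal projection of $x(0)$ onto $\nul(L)$, and
\begin{equation}\label{eq:kernel}
x\in\nul(L)\iff x_i-\sigma_{ij}x_j\in\nul(A_{ij})\ \text{ for all }ij\in\E .
\end{equation}

\begin{defn}
The network admits \emph{bipartite consensus} if there is a gauge $s$ such that every solution converges to a vector of the form $s\otimes\xi$, $\xi\in\R^d$, and not all of these limits are zero. It admits \emph{trivial consensus} if every solution converges to zero.
\end{defn}

Thus bipartite consensus means $\nul(L)=s\otimes U$ for a subspace $U\neq\{0\}$. This is the criterion of \cite{Su} used in \cite{WPSLX}.

\begin{example}\label{ex:triangle}
Let $p_1,p_2,p_3$ be the corners of an equilateral triangle in $\R^2$. Give edge $ij$ the bearing weight \cite{ZZ} $A_{ij}=I-u_{ij}u_{ij}^T$, where $u_{ij}$ is the unit vector along $p_i-p_j$. The two weights across any cut add up to a matrix with eigenvalues $1/2$ and $3/2$. So the empty set is the unique NBS. Yet $x_i=p_i$ is a steady state with three distinct values, and bipartite consensus fails.
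\end{example}

Positive definite cut sums are therefore not enough, even with condition number $3$. We ask how well conditioned they have to be. For $d=2$ the answer will be $2$.

\section{Backbones of Matrix-weighted Networks}

Steady states depend on the weights only through their signs and null spaces. We therefore allow the weights to be adjusted before they are summed.

\begin{defn}[Backbone]\label{def:backbone}
A \emph{backbone} of $\G$ is a gauge $s$ together with matrices $B_e\succeq0$, $e\in\E$, such that
\begin{enumerate}
\item[(a)] $\nul(A_e)\subset\nul(B_e)$ for every edge $e$;
\item[(b)] $B_e=0$ for every $e\in\E^b(s)$;
\item[(c)] the edges with $B_e\ne0$ form a connected spanning subgraph.
\end{enumerate}
Its \emph{cut matrices} are $B(S)=\sum_{e\in\partial S}B_e$ for $\emptyset\ne S\ne\V$. It is a \emph{$\C$-backbone} if all of them belong to the cone $\C$.
\end{defn}

The basic example is $B_e=|A_e|$ on a connected, structurally balanced spanning subgraph, and $B_e=0$ elsewhere. By (c), every cut matrix has positive trace.

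\begin{rem}\label{rem:tree}
A network has a positive-negative spanning tree if and only if it has a backbone whose cut matrices are all multiples of $I$. Indeed, a tree is structurally balanced, so one can put $B_e=I$ on the tree and $B_e=0$ elsewhere. Conversely, $2B_{ij}=B(\{i\})+B(\{j\})-B(\{i,j\})$, where $B(\V)=0$. If the cut matrices are multiples of $I$, then so is every $B_e$. By (a) and (c), the definite edges then connect all nodes.
\end{rem}

\section{Main Results}

\subsection{General Networks}

We need two lemmas. The first restates \cite[Theorem~1]{WPSLX}, and the second is a standard spherical integral.

\begin{lem}\label{lem:nbs}
For a gauge $s$ and $\xi\in\R^d$, we have $s\otimes\xi\in\nul(L)$ if and only if $\xi\in N(s)$.
\end{lem}

\begin{proof}
The vector $s_i\xi-\sigma_{ij}s_j\xi$ equals $\pm2\xi$ on the edges of $\E^b(s)$ and vanishes on the others. Apply \eqref{eq:kernel}.
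\end{proof}

\begin{lem}\label{lem:sphere}
Let $\xi$ be uniform on $\Sph$ and let $\kappa=\mathbb{E}|\xi_1|$. For every $u\in\Sph$,
\[
\mathbb{E}\big[\,|\xi^Tu|\,\xi\xi^T\big]=\frac{\kappa}{d+1}\,(I+uu^T).
\]
\end{lem}

\begin{proof}
We may take $u=e_1$. A standard Gaussian vector $g$ satisfies $\mathbb{E}|g_1|^3=2\,\mathbb{E}|g_1|$, so $\mathbb{E}[|g_1|gg^T]=\mathbb{E}|g_1|\,(I+e_1e_1^T)$. Since $\hat g$ is uniform and independent of $\|g\|$, the left side in the lemma is a multiple of $I+e_1e_1^T$. The trace determines the multiple.
\end{proof}

The next theorem passes from cuts to arbitrary states. Its proof slices the states by random hyperplanes, as in the classical Cauchy--Crofton formula \cite{San}. For $y_1,\dots,y_n\in\R^d$ and $e=ij$, write $y_e=y_i-y_j$, with an arbitrary fixed orientation of each edge.

\begin{thm}\label{thm:ineq}
Given a backbone, set
\[
\alpha=\min_{\emptyset\ne S\ne\V}\frac{\lambda_{\min}(B(S))}{\tr B(S)},\qquad \gamma=(d+1)\alpha-1 .
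\]
Then all $y_1,\dots,y_n\in\R^d$ satisfy
\begin{equation}\label{eq:ineq}
\sum_{e:\,y_e\ne0}\frac{y_e^TB_ey_e}{\|y_e\|}\ \ge\ \gamma\sum_{e\in\E}\|y_e\|\tr B_e .
\end{equation}
If $\gamma\ge0$ and $B_ey_e=0$ for every edge, then $y_1=\dots=y_n$.
\end{thm}

\begin{proof}
Let $M(S)=B(S)-\alpha\tr B(S)\,I\succeq0$, with $M(\emptyset)=M(\V)=0$. For $\xi\in\Sph$ and $t\in\R$, let $S(\xi,t)=\{i:\xi^Ty_i>t\}$. An edge $e$ lies in $\partial S(\xi,t)$ for $t$ in an interval of length $|\xi^Ty_e|$. Therefore
\begin{equation}\label{eq:F}
F(\xi):=\sum_{e\in\E}|\xi^Ty_e|\,\big(\xi^TB_e\xi-\alpha\tr B_e\big)
=\int_\R\xi^TM(S(\xi,t))\,\xi\,dt\ \ge0 .
\end{equation}
Averaging over $\xi$ with Lemma~\ref{lem:sphere} gives
\begin{equation}\label{eq:EF}
\mathbb{E}F=\frac{\kappa}{d+1}\sum_{e:\,y_e\ne0}\|y_e\|\,\big(\hat y_e^TB_e\hat y_e-\gamma\tr B_e\big),
\end{equation}
which proves \eqref{eq:ineq}.

Now let $B_ey_e=0$ for all $e$. If $\gamma>0$, then \eqref{eq:ineq} gives $y_e=0$ whenever $B_e\ne0$, and the $y_i$ are equal by (c).

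Suppose that $\gamma=0$ and that the $y_i$ are not all equal. By \eqref{eq:EF}, the continuous non-negative function $F$ has mean zero, so it vanishes identically. Choose $\xi_0$ such that the numbers $\xi_0^Ty_i$ are not all equal. Choose $t_0$ between the least and the greatest of them and different from each. Then $S(\xi,t)$ is a fixed set $S_0\ne\emptyset,\V$ for all $(\xi,t)$ near $(\xi_0,t_0)$. The integrand in \eqref{eq:F} is non-negative, so $\xi^TM(S_0)\xi=0$ on an open subset of $\Sph$. This forces $M(S_0)=0$. But $\alpha=1/(d+1)$ gives $\tr M(S_0)=\tr B(S_0)/(d+1)>0$, a contradiction.
\end{proof}

\subsection{Networks with a $\K_d$-Backbone}

A backbone is a $\K_d$-backbone exactly when $\gamma\ge0$.

\begin{thm}\label{thm:main}
Let $\G$ have a $\K_d$-backbone with gauge $s$. Then $\nul(L)=s\otimes N(s)$, and under protocol \eqref{eq:protocol}:
\begin{enumerate}
\item[1)] $\G$ admits bipartite consensus if and only if it has a unique NBS;
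\item[2)] $\G$ admits trivial consensus if and only if it has no NBS.
\end{enumerate}
One of these two cases occurs. With $P$ the orthogonal projection onto $N(s)$,
\[
\lim_{t\to\infty}x_i(t)=s_i\,P\Big(\frac1n\sum_{j}s_jx_j(0)\Big).
\]
\end{thm}

\begin{proof}
Let $x\in\nul(L)$ and $y_i=s_ix_i$. If $e=ij$ has $B_e\ne0$, then $\sigma_e=s_is_j$ by (b), so $x_i-\sigma_ex_j=s_iy_e$. By \eqref{eq:kernel} and (a), $B_ey_e=0$. Theorem~\ref{thm:ineq} shows that the $y_i$ are equal, that is, $x=s\otimes\xi$ for some $\xi$. Lemma~\ref{lem:nbs} now gives $\nul(L)=s\otimes N(s)$. Projecting $x(0)$ onto this space gives the limit.

If $0\ne\xi\in N(s')$ for a gauge $s'$, then $s'\otimes\xi\in s\otimes N(s)$, which forces $s'=\pm s$. So $\E^b(s)$ is the only possible NBS. If $N(s)\ne\{0\}$, the NBS is unique and bipartite consensus holds. If $N(s)=\{0\}$, there is no NBS and consensus is trivial.
\end{proof}

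By Remark~\ref{rem:tree}, this contains \cite[Theorem~3]{WPSLX}. A strict inequality in the cut condition also gives a spectral gap, which by \cite{Han} cannot be obtained from lower bounds on cut sums alone.

\begin{cor}\label{cor:gap}
Suppose a backbone has $\gamma>0$ and $B_e\preceq|A_e|$ for all $e$. Let $c=\min_{\emptyset\ne S\ne\V}\tr B(S)$ and $W=\sum_e\tr B_e$. Then
\[
\lambda_{d+1}(L)\ \ge\ \frac{2\gamma^2c^2}{nW}.
\]
If $\G$ is structurally balanced, this is a lower bound on the exponential rate of convergence.
\end{cor}

\begin{proof}
Let $x$ be orthogonal to $s\otimes\R^d$ and put $y_i=s_ix_i$, so that $\sum_iy_i=0$. With $\Delta=\max_{i,j}\|y_i-y_j\|$, we have $\|x\|^2=\frac1n\sum_{i<j}\|y_i-y_j\|^2\le n\Delta^2/2$. Slicing in the direction of a farthest pair, as in \eqref{eq:F}, gives $\sum_e\|y_e\|\tr B_e\ge c\Delta$.

Each term on the left of \eqref{eq:ineq} is at most $(\tr B_e)^{1/2}(y_e^TB_ey_e)^{1/2}$, and $\sum_ey_e^TB_ey_e\le x^TLx$. By Cauchy--Schwarz,
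\[
W\,x^TLx\ge\gamma^2c^2\Delta^2\ge2\gamma^2c^2\|x\|^2/n .
\]
The Courant--Fischer theorem gives the bound. In a structurally balanced network $\dim\nul(L)\ge d$, so $\lambda_{d+1}(L)$ is the least positive eigenvalue.
\end{proof}

\begin{rem}
Condition (a) was used only to obtain $B_ey_e=0$ at steady states. So $\nul(A_e)$ may be replaced by any subspace known to contain the steady-state differences across $e$. For unsigned networks, the limiting subspaces of \cite[Theorem~3]{PCGS} have this property. A $\K_d$-backbone of their limiting network therefore suffices for consensus, and their positive spanning tree is again the special case of Remark~\ref{rem:tree}.
\end{rem}

\begin{rem}
Condition (b) cannot be dropped. Let $d=2$, $v=(1,-1)^T$, and
\[
A_{12}=A_{15}=A_{34}=tI,\qquad A_{13}=e_1e_1^T,\qquad A_{24}=-e_2e_2^T,\qquad A_{25}=-vv^T.
\]
For large $t$, every cut sum of the $|A_e|$ lies in $\K_2$. A balancing set without definite edges contains the edge $25$ and one of $13$, $24$, so there is no NBS. However, $x_1=x_2=x_5=(1,1)^T$, $x_3=x_4=v$ is a non-zero steady state.
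\end{rem}

\subsection{Counter Examples and the Optimality of $\K_d$}

To show that $\K_d$ cannot be enlarged, we need a version of Example~\ref{ex:triangle} in which the edge directions are well spread across every cut. This includes irregular cuts and cuts around extreme points. The following lemma, proved in the Appendix, provides one.

\begin{lem}\label{lem:points}
For every $d\ge2$ and $\varepsilon>0$ there are a connected graph on $n\ge2$ nodes, distinct points $p_1,\dots,p_n\in\R^d$, and positive edge weights $w_e$ such that every cut satisfies
\[
\sum_{e\in\partial S}w_e\,u_eu_e^T\ \succeq\ \Big(\frac1{d+1}-\varepsilon\Big)\sum_{e\in\partial S}w_e\,I,
\qquad\text{where }u_{ij}=\frac{p_i-p_j}{\|p_i-p_j\|}.
\]
\end{lem}

\begin{thm}\label{thm:opt}
Let $d\ge2$, and let $\C$ be a rotation-invariant convex cone of positive semi-definite $d\times d$ matrices. The following are equivalent:
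\begin{enumerate}
\item[1)] $\C\subset\K_d$;
\item[2)] every network with a $\C$-backbone admits bipartite consensus if and only if it has a unique NBS;
\item[3)] every network with a $\C$-backbone and no NBS admits trivial consensus.
\end{enumerate}
Moreover, if $\C\not\subset\K_d$ and $1\le r\le d-1$, then 2) fails on a network whose weights are all positive semi-definite of rank $r$, with the backbone $B_e=A_e$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}, 1) implies 2) and 3). Suppose that 1) fails. Then there is $M\in\C$ with $\tr M=1$ and $\lambda:=\lambda_{\min}(M)<1/(d+1)$. Put
\[
a=\frac{1-\lambda}{d-1}>\frac{d}{d^2-1}>\frac1d .
\]

\emph{An open cone inside $\C$.} Average $M$ over the cyclic permutations of its other $d-1$ eigenvectors, and then rotate. This shows that $aI-(da-1)\nu\nu^T\in\C$ for every $\nu\in\Sph$. If $X$ is symmetric with $\tr X=1$ and $X\preceq aI$, then $(aI-X)/(da-1)$ is positive semi-definite with trace one. So $X$ is a convex combination of the matrices just found. Hence $\C$ contains the open convex cone
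\[
\C_a=\{X=X^T:\ \tr X>0,\ X\prec a(\tr X)I\},
\]
and $I\in\C_a$. Every $X\in\C_a$ is positive definite, because $\lambda_{\min}(X)>(1-(d-1)a)\tr X=\lambda\tr X\ge0$.

\emph{Weights of rank $d-1$.} Apply Lemma~\ref{lem:points} with $0<\varepsilon<(d-1)a-\frac d{d+1}$, and set $A_e=w_e(I-u_eu_e^T)$. If a cut has total scalar weight $w$, its cut sum has trace $(d-1)w$ and is $\preceq(\frac d{d+1}+\varepsilon)wI$. So it lies in $\C_a$. By \eqref{eq:kernel}, $x_i=p_i$ is a non-constant steady state.

\emph{Weights of rank $r$.} We first construct an auxiliary network. Weight each edge of the complete graph on $m$ nodes by an independent, uniformly random coordinate projection of rank $r$. Its mean is $(r/d)I\in\C_a$. Choose $\theta>0$ so that every diagonal matrix within $\theta$ of this mean, entrywise, lies in $\C_a$. A set of $k\le m/2$ nodes has at least $km/2$ outgoing edges. By Hoeffding's inequality, their average weight lies outside $\C_a$ with probability at most $2d\,e^{-\theta^2km}$. For large $m$ we have $2d\sum_{k\ge1}m^ke^{-\theta^2km}<1$. So for some $m\ge d$ there is a choice of weights with all cut sums in $\C_a$.

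Replace each node $i$ of the rank $d-1$ network by a copy of this auxiliary network, with its weights multiplied by $t>0$. Fix an orthonormal basis of $u_e^\perp$, and let $\Pi_1,\dots,\Pi_{d-1}$ be the projections onto the spans of $r$ cyclically consecutive basis vectors. Then $A_e=\sum_k(w_e/r)\Pi_k$. Place these $d-1$ summands on distinct edges between the two copies joined by $e$.

A cut that splits no copy has the same sum as a cut of the previous network. Any other cut has sum $tX+Y$, with $X\in\C_a$ and $X,Y$ independent of $t$. As $\C_a$ is an open cone, all these sums lie in $\C_a$ for large $t$. Call the resulting network $\G'$. The state equal to $p_i$ on the $i$-th copy is still steady.

\emph{Failure of 2).} All edges of $\G'$ are positive, so $s=\one$ and $B_e=A_e$ form a $\C$-backbone, and $\E^b(\one)=\emptyset$ is an NBS. Every other balancing set is a cut. Its weights have a positive definite sum, so it is not an NBS. Thus the NBS is unique. But $\nul(L)$ contains both $\one\otimes\R^d$ and a non-constant vector, so bipartite consensus fails.

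\emph{Failure of 3).} Add a node $z$ to $\G'$. Join it with weight $I$ to a node of the first copy, and with weight $-I$ to a node of the second. Extend the backbone by $I$ on the first new edge and by $0$ on the second. Its cut matrices remain in $\C_a$.

A gauge that is not constant on $\G'$ has a cut of $\G'$ in its balancing set. A gauge that is constant on $\G'$ has one of the two new definite edges in its balancing set. So there is no NBS. Nevertheless, the state equal to $p_i-\frac12(p_1+p_2)$ on the $i$-th copy and to $\frac12(p_1-p_2)$ at $z$ is steady and non-zero.
\end{proof}

\begin{cor}\label{cor:cond}
Let $d\ge2$ and $q\ge1$. The equivalence between bipartite consensus and a unique NBS holds for all networks having a backbone with $\lambda_{\max}(B(S))\le q\,\lambda_{\min}(B(S))$ on every cut, if and only if $q\le d/(d-1)$.
\end{cor}

\begin{proof}
The matrices $M\succeq0$ with $\lambda_{\max}(M)\le q\lambda_{\min}(M)$ form a rotation-invariant convex cone. On its non-zero elements, $\lambda_{\min}(M)/\tr M$ has least value $1/(1+(d-1)q)$, attained at $\operatorname{diag}(1,q,\dots,q)$. So the cone lies in $\K_d$ exactly when $(d-1)q\le d$.
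\end{proof}

\section{Numerical Example}

The following example can be checked by hand. Let $d=2$, and take the complete graph on the nine points of the affine plane $\mathbb{F}_3^2$. Its lines fall into four parallel classes $k=0,1,2,3$, and the edges of each class form three disjoint triangles. Give each edge of class $k$ the rank-one weight $a_ka_k^T$, where $a_k=(\cos\frac{k\pi}4,\sin\frac{k\pi}4)^T$. Note that $\sum_ka_ka_k^T=2I$.

This network has no definite edge, and its paths are far from internally disjoint, so neither \cite{WPSLX} nor \cite{WSTL} applies. The reduction of \cite{PCGS} replaces $\nul(A_{ij})$ by the intersection, over all paths from $i$ to $j$, of the sum of the null spaces along the path. Here a path either stays on the line through $i$ and $j$, or uses two classes and has sum $\R^2$. The reduction therefore changes nothing.

Take $B_e=A_e$. For a node set $S$, let $f=\one_S-\frac{|S|}9\one$, and let $f_k$ be the average of $f$ along the lines of class $k$. Expanding $f$ in the characters of $\mathbb{F}_3^2$ shows that $\sum_k\|f_k\|^2=\|f\|^2$. The number of edges of class $k$ in $\partial S$ is $3\|f-f_k\|^2=3(\|f\|^2-\|f_k\|^2)$. Therefore
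\[
B(S)=6\|f\|^2I-3\sum_k\|f_k\|^2a_ka_k^T\ \succeq\ 3\|f\|^2I,\qquad \tr B(S)=9\|f\|^2 .
\]
So this is a $\K_2$-backbone, with equality in \eqref{eq:K} when $S$ is a line.

To make the network structurally imbalanced, add a tenth node with $A_{1,10}=I$, $A_{2,10}=-vv^T$ and $A_{3,10}=-v'v'^T$, where $v,v'\ne0$. The positive edges still form a $\K_2$-backbone. By Theorem~\ref{thm:main}, if $v$ and $v'$ are parallel, then the two negative edges are the unique NBS and all agents converge to a common vector in $v^\perp$. If $v$ and $v'$ are independent, all agents converge to zero. Negating the weights across any cut gives the same conclusions with two opposite camps.

\section{Concluding Remarks}

The positive-negative spanning tree in the balancing-set characterization of bipartite consensus can be replaced by a backbone whose cut matrices satisfy $\lambda_{\min}\ge\tr/(d+1)$. No weaker rotation-invariant convex condition on the individual cut matrices suffices for all network sizes.

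This optimality concerns the class of networks, and a particular network may reach consensus without a $\K_d$-backbone. A triangle in $\R^3$ with positive weights and three independent, nearly parallel null lines is an example. The condition involves exponentially many cuts, so it is a structural criterion and not a faster substitute for computing the rank of $L$. We have not determined the best cone for a fixed number of agents, nor classified the cones that are not rotation-invariant.

\section*{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:points}.}
We construct a weighted graph on all points of the open unit ball $\Omega\subset\R^d$ and then discretize it. The weight is the sum of two kernels. The first handles sets near the boundary, and the second handles the interior. The estimates use two classical ideas: the cancellation of a mean-zero kernel of degree $-d$ \cite[Ch.~II]{Stein}, and the divergence of non-local perimeters at degree $-d-1$ \cite{BBM}. We prove everything that is needed.

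Write $|X|$ for Lebesgue measure and $du$ for surface measure on $\Sph$. Let
\[
\tau=\frac1{d+1},\qquad C_0=\int_\Sph\ln\frac2{|u_1|}\,du<\infty,\qquad \Lambda=\frac{3C_0+2}{\varepsilon}.
\]
Fix $\xi\in\Sph$ and put $g(u)=\tau-(\xi^Tu)^2$, so that $|g|\le1$. None of the choices below depends on $\xi$. For a symmetric kernel $k\ge0$ and a measurable set $X\subset\Omega$, define
\[
E_k(X)=\int_X\int_{\Omega\setminus X}k(x,y)\,dy\,dx,\qquad
Q_k(X)=\int_X\int_{\Omega\setminus X}k(x,y)\,g\big(\widehat{x-y}\big)\,dy\,dx .
\]
Steps 1--4 construct $k$ such that
\begin{equation}\label{eq:goal}
Q_k(X)\le(3C_0+1)|X|\quad\text{and}\quad E_k(X)\ge\Lambda|X|\qquad\text{whenever }|X|\le|\Omega|/2 .
\end{equation}

\medskip\noindent\emph{Step 1: the first kernel and its upper bound.}
For $0<\delta<1/2$, let $J_0(h)=\|h\|^{-d}$ if $\delta<\|h\|<2$, and $J_0(h)=0$ otherwise. Put $k_0(x,y)=J_0(x-y)$. The function $g_0(u)=1/d-(\xi^Tu)^2$ is even, has mean zero, and satisfies $g\le g_0$ and $|g_0|\le1$. With $K_0(h)=J_0(h)g_0(\hat h)$,
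\begin{equation}\label{eq:split}
Q_{k_0}(X)\le\int_XK_0*\one_\Omega-\int_XK_0*\one_X .
\end{equation}

Since $g_0$ has mean zero, the Fourier transform of $K_0$ at $\omega\ne0$ equals
\[
\int_\Sph g_0(u)\int_\delta^2\frac{\cos(t\,\omega^Tu)-\cos(t\|\omega\|)}{t}\,dt\,du .
\]
For $0<b\le b'$,
\[
\Big|\int_\delta^2\frac{\cos bt-\cos b't}{t}\,dt\Big|
=\Big|\int_{b\delta}^{b'\delta}\frac{\cos t}t\,dt-\int_{2b}^{2b'}\frac{\cos t}t\,dt\Big|\le2\ln\frac{b'}b .
\]
So the Fourier transform is bounded by $2C_0$. By Plancherel's theorem, the last integral in \eqref{eq:split} is at most $2C_0|X|$ in absolute value.

Next let $x=\|x\|\nu\in\Omega$ with $\nu\in\Sph$, and let $\ell(u)$ be the distance from $x$ to the boundary in direction $u$. Then
\[
\ell(u)\ell(-u)=1-\|x\|^2=:\beta,\qquad
2\ge\max\{\ell(u),\ell(-u)\}\ge\sqrt{\beta+(x^Tu)^2}\ge|\nu^Tu| .
\]
Hence the product
\[
R(u)=\max\{\ell(u),\delta\}\,\max\{\ell(-u),\delta\}=\max\{\beta,\ \delta\ell(u),\ \delta\ell(-u),\ \delta^2\}
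\]
lies between $|\nu^Tu|\max\{\beta,\delta\}$ and $2\max\{\beta,\delta\}$. As $g_0$ is even with mean zero,
\[
(K_0*\one_\Omega)(x)=\int_\Sph g_0(u)\ln\frac{\max\{\ell(u),\delta\}}{\delta}\,du
=\frac12\int_\Sph g_0(u)\ln\frac{R(u)}{\max\{\beta,\delta\}}\,du\le\frac{C_0}2 .
\]
Thus, for every $\delta$,
\begin{equation}\label{eq:Q0}
Q_{k_0}(X)\le3C_0|X| .
\end{equation}

\medskip\noindent\emph{Step 2: the lower bound for the first kernel.}
Let $\Omega'$ be the open ball of radius $1-\delta$ about the origin. For $x\in\Omega$ and $4\delta\le t\le2$, the open ball of radius $t/4$ about $(1-t/2)x$ lies in $\Omega'$ and within distance $t$ of $x$. Also
\[
J_0(h)\ge d\int_{4\delta}^2t^{-d-1}\one_{\{\delta<\|h\|<t\}}\,dt .
\]
Therefore
\[
\int_{\Omega'}J_0(x-y)\,dy\ \ge\ d\,|\Omega|\int_{4\delta}^2\big((t/4)^d-\delta^d\big)\,t^{-d-1}\,dt ,
\]
and the right side tends to infinity as $\delta\to0$. Fix $\delta$ so that it is at least $\Lambda$ and $|\Omega'|\ge\frac34|\Omega|$. Then
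\begin{equation}\label{eq:E0}
E_{k_0}(X)\ge\int_X\int_{\Omega'\setminus X}J_0(x-y)\,dy\,dx\ge\Lambda|X|-\|J_0\|_{L^1}\,|X\cap\Omega'| .
\end{equation}

\medskip\noindent\emph{Step 3: the second kernel and its upper bound.}
Fix a smooth function $\chi:\R^d\to[0,1]$ with compact support in $\Omega$ and $\chi=1$ on $\Omega'$. Let
\[
C_\chi=\sup_x\int_{\R^d}\frac{|2\chi(x)-\chi(x+h)-\chi(x-h)|}{\|h\|^{d+1}}\,dh\in(0,\infty).
\]
For $\eta>0$ put
\[
J_\eta(h)=\frac1{\|h\|^{d-1}(\|h\|^2+\eta^2)},\qquad k_1(x,y)=\frac{\chi(x)\chi(y)J_\eta(x-y)}{C_\chi},\qquad K_1(h)=J_\eta(h)g(\hat h).
\]
The function $K_1$ is even and integrable. Its symbol is
\[
\mu(\omega)=\int_{\R^d}K_1(h)(1-\cos\omega^Th)\,dh=\frac\pi{2\eta}\int_\Sph g(u)\big(1-e^{-\eta|\omega^Tu|}\big)\,du .
\]

We claim that $\mu\le0$. Take coordinates with $\omega$ along $e_1$, and put $\psi(t)=1-e^{-\eta\|\omega\|t}$. The claim follows from
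\begin{equation}\label{eq:symbol}
\int_\Sph uu^T\psi(|u_1|)\,du\ \succeq\ \tau\int_\Sph\psi(|u_1|)\,du\ I .
\end{equation}
The matrix on the left is diagonal. Since $\psi$ is non-decreasing and $u_1^2-1/d$ has mean zero,
\[
\int_\Sph\Big(u_1^2-\frac1d\Big)\psi(|u_1|)\,du=\int_\Sph\Big(u_1^2-\frac1d\Big)\big(\psi(|u_1|)-\psi(d^{-1/2})\big)\,du\ge0 .
\]
This proves \eqref{eq:symbol} for the first diagonal entry. Further, $\psi(t)/t$ is non-increasing, and $(u_1^2-2\tau)|u_1|$ has mean zero by Lemma~\ref{lem:sphere}. With $t_0=\sqrt{2\tau}$,
\[
\int_\Sph(u_1^2-2\tau)\psi(|u_1|)\,du=\int_\Sph(u_1^2-2\tau)|u_1|\Big(\frac{\psi(|u_1|)}{|u_1|}-\frac{\psi(t_0)}{t_0}\Big)du\le0 .
\]
Each remaining diagonal entry equals $\frac1{d-1}\int(1-u_1^2)\psi$, and so it is at least $\frac{1-2\tau}{d-1}\int\psi=\tau\int\psi$. This proves the claim.

Let $f=\one_X$ and $\phi=\chi f$. Since $f^2=f$,
\[
\chi(x)\chi(y)(f(x)-f(y))^2=(\phi(x)-\phi(y))^2-(\chi(x)-\chi(y))(\phi(x)-\phi(y)).
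\]
Multiply by $\frac12K_1(x-y)$ and integrate over $\R^d\times\R^d$. The left side gives $C_\chi Q_{k_1}(X)$. The first term on the right gives a non-positive number, by Plancherel's theorem and $\mu\le0$. As $K_1$ is even, the second term gives
\[
-\frac12\int\phi(x)\int K_1(h)\big(2\chi(x)-\chi(x+h)-\chi(x-h)\big)\,dh\,dx\ \le\ C_\chi|X| ,
\]
where we used $|K_1(h)|\le\|h\|^{-d-1}$. Thus, for every $\eta$,
\begin{equation}\label{eq:Q1}
Q_{k_1}(X)\le|X| .
\end{equation}

\medskip\noindent\emph{Step 4: the lower bound for the second kernel.}
Let $|X|\le|\Omega|/2$ and $Y=X\cap\Omega'$, so that $|\Omega'\setminus Y|\ge|\Omega|/4$. Define
\[
\varphi(h)=\int_{\{x:\ x,\,x+h\in\Omega'\}}|f(x+h)-f(x)|\,dx,\qquad \Phi(t)=\int_{\|h\|<t}\varphi(h)\,dh .
\]
Then $\Phi(2)=2|Y|\,|\Omega'\setminus Y|\ge|Y|\,|\Omega|/2$. Because $\Omega'$ is convex, the triangle inequality gives $\varphi(mh)\le m\varphi(h)$ for positive integers $m$. Hence $\Phi(mt)\le m^{d+1}\Phi(t)$. For $0<t\le2$, the choice $m=\lceil2/t\rceil\le4/t$ yields $\Phi(t)\ge(t/4)^{d+1}\Phi(2)$.

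Write $J_\eta(h)=j_\eta(\|h\|)$, where $j_\eta$ decreases to zero. Since $\chi=1$ on $\Omega'$,
\[
2C_\chi E_{k_1}(X)\ge\int J_\eta\,\varphi=\int_0^\infty-j_\eta'(t)\,\Phi(t)\,dt
\ge\frac{|Y|\,|\Omega|}2\int_0^2-j_\eta'(t)\,(t/4)^{d+1}\,dt .
\]
As $\eta\to0$ we have $-j_\eta'(t)\to(d+1)t^{-d-2}$, so the last integral tends to infinity by Fatou's lemma. It does not depend on $X$. We can therefore fix $\eta$ such that
\begin{equation}\label{eq:E1}
E_{k_1}(X)\ge\|J_0\|_{L^1}\,|X\cap\Omega'|\qquad\text{whenever }|X|\le|\Omega|/2 .
\end{equation}
For $k=k_0+k_1$, the estimates \eqref{eq:Q0}, \eqref{eq:E0}, \eqref{eq:Q1} and \eqref{eq:E1} give \eqref{eq:goal}.

\medskip\noindent\emph{Step 5: discretization.}
We have $k(x,y)\le J(x-y)$ for the integrable function $J=J_0+J_\eta/C_\chi$. By dominated convergence there is $\rho\in(0,1)$ with
\[
\int J(h)\min\{1,8\rho/\|h\|\}\,dh\le1 .
\]
Partition $\Omega$ into measurable sets $\Omega_1,\dots,\Omega_n$ of positive measure and diameter at most $\rho$. Pick $p_i\in\Omega_i$, and for $i\ne j$ let $w_{ij}=\int_{\Omega_i}\int_{\Omega_j}k$. The edges are the pairs with $w_{ij}>0$.

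For $x\in\Omega_i$ and $y\in\Omega_j$, the vectors $x-y$ and $p_i-p_j$ differ by at most $2\rho$. Their directions thus differ by at most $4\rho/\|x-y\|$, and
\[
\big|g(u_{ij})-g\big(\widehat{x-y}\big)\big|\le\min\{1,8\rho/\|x-y\|\}.
\]
Let $\emptyset\ne S\ne\V$ and $X=\bigcup_{i\in S}\Omega_i$. Passing to the complement of $S$ if necessary, assume $|X|\le|\Omega|/2$. By \eqref{eq:goal},
\[
\sum_{e\in\partial S}w_e=E_k(X)\ge\Lambda|X|>0,
\]
so the graph is connected. Moreover,
\[
\sum_{e\in\partial S}w_e\big(\tau-(\xi^Tu_e)^2\big)\le Q_k(X)+|X|\le(3C_0+2)|X|\le\varepsilon\sum_{e\in\partial S}w_e .
\]
This holds for every $\xi\in\Sph$, which is the assertion of the lemma. \qed

\end{document}
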